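\documentclass[notitlepage,11pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,mathrsfs}
\usepackage[letterpaper]{geometry}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathscr G}
\newcommand{\F}{\mathscr F}
\newcommand{\A}{\mathcal A}
\newcommand{\T}{\mathcal T}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\newtheorem{theorem}[equation]{Theorem}
\newtheorem{prop}[equation]{Proposition}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{utheorem}{Theorem}
\renewcommand{\theutheorem}{\Alph{utheorem}}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\numberwithin{equation}{section}

\begin{document}
\title[Sharp moment comparison in metric semigroups]{Asymptotically sharp
moment comparison\\ in metric semigroups}
\author{Claude}
\date{Autonomous unpublished manuscript}

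\begin{abstract}
Let $U_n$ be the maximal displacement, and $M_n$ the largest step, of a
walk with independent steps in a separable metric semigroup. For abelian
semigroups, Khare and Rajaratnam proved that
$\|U_n\|_q\le C(\|U_n\|_p+\|M_n\|_q)$, with $C$ of order $q/\log q$ for
fixed $p$. We remove commutativity and determine the best constant: for
fixed $p>0$ and $q\to\infty$, it is asymptotic to $4q/(3e\log q)$. The
same holds for Banach spaces. For monoids whose metric is only
left-invariant, the answer is $2q/(e\log q)$. More generally, we find the
asymptotically best constant when the two terms on the right carry
arbitrary fixed positive weights, uniformly for $p$ bounded below and
$p=o(\log q)$. The weighted constants distinguish the abelian,
bi-invariant and left-invariant settings.
\end{abstract}
\maketitle

\section{Introduction and main results}

This paper concerns the comparison of moments of products of independent
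random variables, in the framework developed by Khare and Rajaratnam
\cite{KR3,KR} and by Khare \cite{Kh}. We begin by fixing that framework.

\begin{definition}
A \emph{left-invariant metric monoid} is a monoid $(\G,1_\G)$ with a
metric $d$ such that $d(ca,cb)=d(a,b)$ for all $a,b,c\in\G$. It is
\emph{bi-invariant} if also $d(ac,bc)=d(a,b)$. We always assume that $\G$
is separable and that multiplication is Borel; the latter is automatic in
the bi-invariant case. The classes of left-invariant, bi-invariant and
abelian metric monoids are denoted by
$\mathsf{left}\supset\mathsf{bi}\supset\mathsf{ab}$.
\end{definition}

The \emph{metric semigroups} of \cite{KR} are the semigroups with a
bi-invariant metric. Each becomes a bi-invariant metric monoid after
adjoining an identity if necessary \cite[Proposition 2.10]{Kh}, so
nothing is lost by working with monoids. Put $|g|:=d(1_\G,g)$. Then
$d(z,zg)=|g|$ and $|gh|\le|g|+|h|$.

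Given independent $\G$-valued random variables $X_1,\dots,X_n$ and points
$z_0,z_1\in\G$, set $S_0:=1_\G$ and
\[
S_j:=X_1\cdots X_j,\quad U_j:=\max_{1\le i\le j}d(z_1,z_0S_i),\quad
Y_j:=|X_j|,\quad M_j:=\max_{1\le i\le j}Y_i .
\]
For $Z\ge0$ write $\|Z\|_p:=\E[Z^p]^{1/p}$ and
$Z^*(s):=\inf\{y\ge0:\PP(Z>y)\le s\}$. If $\mathsf C$ is one of the three
classes and $\alpha,\beta>0$, let $C_{\mathsf C}(p,q;\alpha,\beta)$ be
the least $C$ such that
\begin{equation}\label{Emain}
\|U_n\|_q\le C\,\bigl(\alpha\|U_n\|_p+\beta\|M_n\|_q\bigr)
\end{equation}
for all $\G\in\mathsf C$, all $z_0,z_1$, and all finite independent
sequences. Our aim is to compute this quantity for large $q$.

\subsection{Motivations and earlier work}

In Banach spaces, inequalities like \eqref{Emain} go back to
Hoffmann-J{\o}rgensen \cite{HJ}. The optimal order $q/\log q$ was found
by Johnson--Schechtman--Zinn \cite{JSZ} for real variables and by
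Talagrand \cite{Ta} for vectors. Hitczenko and Montgomery-Smith \cite{HM}
obtained a version uniform in $p$. Its extension to abelian semigroups is
the result we improve.

\begin{theorem}[{Khare and Rajaratnam, \cite[Theorem B]{KR}}]\label{TKR}
For $p_0>0$ there is $c=c(p_0)$ such that, whenever $\G$ is abelian,
$q\ge p\ge p_0$ and $-q<\epsilon\le\log16$,
\[
\|U_n\|_q\le\frac{c\,q}{\max(p,\log(\epsilon+q))}
\bigl(\|U_n\|_p+M_n^*(e^{-q}/8)\bigr)+c\|M_n\|_q .
\]
In particular,
$C_{\mathsf{ab}}(p,q;1,1)\le c'(p_0)\,q/\max(p,\log(1+q))$.
\end{theorem}

Behind this theorem is a tail bound of Klass--Nowicki type,
\begin{equation}\label{EKN}
\PP\bigl(U_n>2kt+(k-1)m\bigr)\le
\frac1{k!}\Bigl(\frac{\PP(U_n>t)}{\PP(U_n\le t)}\Bigr)^k+\PP(M_n>m);
\end{equation}
see \cite{KN,HM} for Banach spaces, \cite{KR3} for metric semigroups, and
\cite{KN2} for an optimal Poisson bound on the underlying number of
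excursions. Khare \cite{Kh} later extended \eqref{EKN}, and the quantile
estimate that follows from it, to left-invariant metric monoids. The
moment bound proved in that generality \cite[Proposition 3.3]{Kh} is in
terms of a quantile of $U_n$ and has non-optimal constants.

Sharp constants are known for the related Rosenthal inequality for real
symmetric or centered variables, where the data are $\sum\E X_i^2$ and
$\sum\E|X_i|^q$; see \cite{FHJSZ,IS,NO,Pi,Ro}. The extremal laws for
large $q$ are of Poisson type, which accounts for the factor
$q/(e\log q)$. These results depend on the linear structure of $\R$, and
they do not determine the constant in \eqref{Emain} even for $\G=\R$. It
is thus natural to ask what this constant is, and whether it detects the
algebraic structure of $\G$.

\subsection{Organization and results}

The \textbf{first} and main result answers both questions.

\begin{utheorem}\label{Tsharp}
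Put $\kappa_{\mathsf{left}}=2$, $\kappa_{\mathsf{bi}}=1$ and
$\kappa_{\mathsf{ab}}=0$. Fix $p_0,\alpha,\beta>0$. If $p\ge p_0$, $q>1$,
and $\omega:=\max(1,p)/\log q$ is sufficiently small, then for each of
the three classes,
\[
C_{\mathsf C}(p,q;\alpha,\beta)=
\max\Bigl\{\frac{\kappa_{\mathsf C}}\alpha,\ \frac1\beta,\
\frac4{\alpha+2\beta}\Bigr\}\,\frac q{e\log q}\,
\Bigl(1+O\bigl(\omega\log\tfrac1\omega\bigr)\Bigr).
\]
The threshold for $\omega$ and the implied constant depend only on
$p_0,\alpha,\beta$. The lower bounds hold already for groups with
$z_0=z_1=1_\G$, and in the abelian case for $\G=\R$.
\end{utheorem}

For fixed $p$ the relative error is $O(\log\log q/\log q)$. Taking
$\alpha=\beta=1$, we obtain in every metric semigroup, abelian or not,
\[
\|U_n\|_q\le\Bigl(\frac4{3e}+o(1)\Bigr)\frac q{\log q}
\bigl(\|U_n\|_p+\|M_n\|_q\bigr),
\]
and $4/(3e)$ cannot be lowered even on the line. For left-invariant
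metrics the sharp factor is $2/e$. Commutativity becomes visible when the
weights are unequal. In units of $q/(e\log q)$, the coefficient of
$\|U_n\|_p$ can be any positive number in the abelian case. In the
bi-invariant case it must be at least $1$, however large a fixed
coefficient is given to $\|M_n\|_q$.

Theorem~\ref{Tsharp} is about arbitrary independent steps; we do not
determine the best constant for symmetric or centered ones. Nor do we
determine it when $p$ is of order $\log q$ or larger. Up to a factor
depending on $p_0$, however, the \textbf{second} result gives the upper
bound of Theorem~\ref{TKR} in its entire range, without commutativity or
right-invariance.

\begin{utheorem}\label{Tall}
For $p_0>0$ there are $c,c'$ depending only on $p_0$ such that for every
left-invariant metric monoid and all $q\ge p\ge p_0$,
\[
\|U_n\|_q\le c\,\Gamma\bigl(\|U_n\|_p+M_n^*(e^{-q}/8)\bigr)+c\|M_n\|_q
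\le c'\,\Gamma\bigl(\|U_n\|_p+\|M_n\|_q\bigr),
\]
where $\Gamma:=q/\max(p,\log(3+q))$.
\end{utheorem}

Theorem~\ref{Tall}, and the upper bound in Theorem~\ref{Tsharp} for the
class $\mathsf{left}$, are within reach of the methods behind
\eqref{EKN}. Those methods charge a distance $2t+m$ for each unit of $k$,
which is too much for the other two classes. In Section~\ref{Stail} we
show that one may charge $t+\frac32m$ instead if the metric is
bi-invariant, and $\frac2rt+(2-\frac1r)m$ for any $r\in\N$ if $\G$ is
abelian. This is the main new step. Section~\ref{Smoments} turns it into
moment bounds and proves Theorem~\ref{Tall}. Section~\ref{Slower}
constructs matching examples and completes the proof of
Theorem~\ref{Tsharp}.

\section{A Poisson tail estimate for confined walks}\label{Stail}

Throughout, intervals of indices consist of integers.

\begin{definition}
Let $t,m\ge0$ and $0<\delta<1/2$.
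\begin{enumerate}
\item The integer $r=1$ is \emph{admissible} for every $\G$; so is $r=2$
if $\G$ is bi-invariant, and so is every $r\in\N$ if $\G$ is abelian. Put
\[
\gamma_r=\gamma_r(t,m):=\frac{2t+(2r-1)m}r .
\]
\item An independent sequence $X_1,\dots,X_n$ is
\emph{$(t,m,\delta)$-confined} if there are a closed ball $B$ of radius
$t$ and a point $z\in B$ with
\[
\PP(zS_i\in B\text{ and }Y_i\le m\text{ for all }1\le i\le n)\ge1-\delta.
\]
\item The \emph{reduced displacement} of the sequence is
$V:=\max_{0\le i\le n}|S_i|-\sum_{i=1}^n(Y_i-m)_+$.
\end{enumerate}
\end{definition}

The goal of this section is the following estimate.

\begin{theorem}\label{Ttail}
Suppose $r$ is admissible and $X_1,\dots,X_n$ is $(t,m,\delta)$-confined.
Put $D:=512r^2\delta^{-2r-2}$. Then for every integer $k\ge1$,
\[
\PP\bigl(V>(1+40r^2\delta)\gamma_rk\bigr)\le(D/k)^k .
\]
\end{theorem}

We will cut a path into pieces in such a way that most sets of $r$ pieces
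fit together into one confined path. The pieces can then be removed $r$
at a time, with the diameter $2t$ paid only once per set. Covering a
point by several typical points is an idea of Talagrand \cite{Ta,Ta2},
and studying the law conditioned on the rare event is in the spirit of
Marton \cite{Ma}. No result from those papers is needed.

We may assume that the probability space is $\G^n$ with the product law
$\PP$, and that the $X_i$ are the coordinates, with natural filtration
$(\F_i)$. For $x,y\in\G^n$ and $T\subset\{1,\dots,n\}$, let $x_T$ be the
product of the $x_i$, $i\in T$, in increasing order of $i$. Let $[x,y]^T$
be the sequence equal to $x$ on $T$ and to $y$ off $T$. Define
\begin{align*}
\A&:=\{y: zy_{(0,i]}\in B\text{ and }|y_i|\le m
\text{ for all }1\le i\le n\},\\
f_T(x)&:=\PP\{y:[x,y]^T\notin\A\}.
\end{align*}
Thus $f_T$ is the conditional probability of $\A^c$ given the coordinates
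in $T$, and $f_\emptyset\le\delta$. By left-invariance,
\begin{equation}\label{Eosc}
|y_{(a,b]}|=d(zy_{(0,a]},zy_{(0,b]})\le2t
\qquad(y\in\A,\ 0\le a\le b\le n).
\end{equation}
Given cut points $0=\tau_0\le\tau_1\le\cdots\le n+1$ and a set $\sigma$
of positive integers, write
\[
I_j:=(\tau_{j-1},\tau_j),\quad \bar I_j:=(\tau_{j-1},\tau_j],\quad
I_\sigma:=\bigcup_{j\in\sigma}I_j,\quad
\bar I_\sigma:=\bigcup_{j\in\sigma}\bar I_j .
\]
An $r$-element set $\sigma$ is \emph{bad} at $x$ if
$f_{I_\sigma}(x)>(r+1)\delta$, and \emph{good} otherwise.

\subsection{Removing several pieces at once}

The first lemma concerns a single path. It is the only place in the proof
of the upper bounds where the three classes are treated differently.

\begin{lemma}\label{Ldet}
Let $r$ be admissible, $N\ge1/\delta$ an integer, $x\in\G^n$, and
$0=\tau_0<\dots<\tau_{N'}=n+1$ with $N'\le N$. Suppose that
$|x_{(\tau_{j-1},i]}|\le2t$ for all $j\le N'$ and $i\in I_j$, and that at
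most $(\delta N)^r$ of the $r$-element subsets of $\{1,\dots,N'\}$ are
bad at $x$. Then $V(x)\le(1+14r^2\delta)\gamma_rN$.
\end{lemma}

\begin{proof}
Fix $0\le i\le n$, and choose $l<N'$ with $\tau_l\le i<\tau_{l+1}$. Then
\begin{equation}\label{Eprefix}
|x_{(0,i]}|\le|x_{(0,\tau_l]}|+2t,\qquad
\Sigma:=\sum_{j=1}^l|x_{\tau_j}|\le lm+\sum_{s=1}^n(|x_s|-m)_+ .
\end{equation}
If $r=1$, the bound $|x_{(0,\tau_l]}|\le2tl+\Sigma$ finishes the proof.
So let $r\ge2$; then $d$ is bi-invariant.

\emph{Step 1: grouping the pieces.} We find a family $\T$ of disjoint
good subsets of $\{1,\dots,l\}$ which leaves at most $2r\delta N$ indices
uncovered, and which consists of nested pairs if $\G$ is not abelian.

If $\G$ is abelian, take a maximal family of disjoint good sets, and let
$u$ indices be uncovered. Either $u<r$, or
$(u/r)^r\le\binom ur\le(\delta N)^r$. In both cases $u\le r\delta N$.

If $\G$ is not abelian, then $r=2$. Put
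$h:=\lceil\delta N\rceil\le2\delta N$. If $l<h$, the empty family will
do. Otherwise consider the $h$ nested families
\[
\bigl\{\{j,c+1-j\}:1\le j\le c/2\bigr\},\qquad l-h<c\le l .
\]
Each leaves at most $h$ indices uncovered. No pair lies in two of them,
so one of them has at most $(\delta N)^2/h\le\delta N$ bad pairs.
Deleting these pairs leaves at most $4\delta N$ indices uncovered.

\emph{Step 2: choosing a reference path.} Draw $y$ from
$\PP(\,\cdot\mid\A)$. For each $\sigma\in\T$, the probability that
$[x,y]^{I_\sigma}\notin\A$ is at most $2(r+1)\delta$. Hence we can fix
$y\in\A$ for which this happens for at most $2(r+1)\delta N/r$ members of
$\T$. Delete those members. Now $[x,y]^{I_\sigma}\in\A$ for every
$\sigma\in\T$, and the number $u$ of uncovered indices is at most
$(4r+2)\delta N$.

\emph{Step 3: replacing $x$ by $y$.} We change $x$ into $y$ on
$(0,\tau_l]$ in stages, and track how far the product moves. First make
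the change on $\bar I_j$ for each uncovered $j$. By bi-invariance and
\eqref{Eosc}, each such change moves the product by
$d(x_{\bar I_j},y_{\bar I_j})\le4t+|x_{\tau_j}|$.

Next let $\sigma=\{j_1<\dots<j_r\}\in\T$. Put $a:=\tau_{j_1-1}$,
$b:=\tau_{j_r}$, $w:=[x,y]^{I_\sigma}$ and
$\bar w:=[x,y]^{\bar I_\sigma}$. Since $\bar w$ and $y$ agree on $(0,a]$,
and since $w,y\in\A$,
\begin{align}
d(\bar w_{(a,b]},y_{(a,b]})
&=d(\bar w_{(0,b]},y_{(0,b]})\notag\\
&\le|x_b|+d(\bar w_{(0,b-1]},w_{(0,b-1]})
+d(zw_{(0,b-1]},zy_{(0,b]})\notag\\
&\le\sum_{j\in\sigma}|x_{\tau_j}|+(r-1)m+2t.\label{Ecost}
\end{align}
Here we used that $\bar w$ and $w$ can differ before time $b$ only at
$\tau_{j_1},\dots,\tau_{j_{r-1}}$, where the entries of $w$ have size at
most $m$.

We claim that changing $x$ into $y$ on $\bar I_\sigma$ moves the product
by exactly the left side of \eqref{Ecost}. If $\G$ is abelian, both
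quantities equal $d(x_{\bar I_\sigma},y_{\bar I_\sigma})$. Otherwise,
treat the nested pairs from the innermost outwards. When $\sigma$ is
reached, all pieces between its two members have already been changed.
The current sequence therefore agrees with $\bar w$ on $(a,b]$, and the
claim follows from bi-invariance.

Adding up the moves and using $|y_{(0,\tau_l]}|\le2t$, we get
\[
|x_{(0,\tau_l]}|\le2t+4tu+\frac lr\bigl(2t+(r-1)m\bigr)+\Sigma .
\]
By \eqref{Eprefix}, $V(x)\le\gamma_rN+4t(4r+3)\delta N$. Finally,
$4t\le2r\gamma_r$ and $2r(4r+3)\le14r^2$.
\end{proof}

\subsection{Cutting by likelihood, and proof of the tail estimate}

Fix an event $E$ with $\PP(E)>0$, a number $\Lambda>0$ and $N\in\N$. Let
$\Q:=\PP(\,\cdot\mid E)$, and let $L_i:=\PP(E\mid\F_i)/\PP(E)$ be its
density on $\F_i$. Put $\tau_0:=0$, and let $\tau_j$ be the least
$i\in(\tau_{j-1},n]$ such that
\begin{equation}\label{Ecuts}
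\text{(a)}\quad L_i>\Lambda L_{\tau_{j-1}}\qquad\text{or}\qquad
\text{(b)}\quad|X_{(\tau_{j-1},i]}|>2t .
\end{equation}
If there is no such $i$, put $\tau_j:=n+1$.

Let $\sigma\subset\{1,\dots,N\}$, with the convention $\max\emptyset=0$.
Call $j\in(\max\sigma,N]$ \emph{$\sigma$-biased} if there is
$i\in(\tau_{j-1},\min(\tau_j,n)]$ with
\[
L_i\le\Lambda L_{\tau_{j-1}}\qquad\text{and}\qquad
f_{I_\sigma\cup(\tau_{j-1},i]}-f_{I_\sigma}>\delta .
\]

\begin{lemma}\label{Lbias}
For each fixed $\sigma$, the $\Q$-expected number of $\sigma$-biased
indices is at most $2\sqrt{\Lambda N}/\delta$.
\end{lemma}

\begin{proof}
Let $h:=\max\sigma$. If $\tau_h=n+1$ there are no biased indices. So it
suffices to prove the bound conditionally on each event
$\Omega':=\{\tau_h=u,\ I_\sigma=T\}$ of positive $\Q$-probability, where
$u\le n$ and $T\subset(0,u]$. Note that $\Omega'\in\F_u$. Below, $\E$
denotes expectation under $\PP$.

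For $u\le a\le b\le n$ put
\[
\Delta_{a,b}:=f_{T\cup(a,b]}-f_T,\qquad
v(b):=\E[\Delta_{u,b}^2\mid\F_u].
\]
By independence, $(\Delta_{a,b})_{b\ge a}$ is an $(\F_b)$-martingale
starting at $0$. In particular $v$ is nondecreasing, with values in
$[0,1]$. Moreover, $\Delta_{a,b}$ is obtained from
$\Delta_{u,b}-\Delta_{u,a}$ by integrating out the coordinates in
$(u,a]$. Jensen's inequality and orthogonality of martingale increments
give
\begin{equation}\label{Eclock}
\E[\Delta_{a,b}^2\mid\F_a]=\E[\Delta_{a,b}^2\mid\F_u]\le v(b)-v(a).
\end{equation}

Let $\varepsilon>0$. On $\Omega'$, call $j>h$ \emph{long} if
$\tau_{j-1}\le n$ and $v(\min(\tau_j,n))-v(\tau_{j-1})>\varepsilon$.
There are at most $1/\varepsilon$ long indices.

Now fix $j\in(h,N]$ and $a\in[u,n]$, and put
$\Omega_a:=\Omega'\cap\{\tau_{j-1}=a\}\in\F_a$. Let $b(a)$ be the largest
$b\le n$ with $v(b)-v(a)\le\varepsilon$; it is $\F_u$-measurable. Let
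$\zeta$ be the first $i\in(a,b(a)]$ with $L_i\le\Lambda L_a$ and
$\Delta_{a,i}>\delta$, or $\infty$ if there is none. On $\Omega_a$, if
$j$ is biased and not long, then $\zeta<\infty$. By Kolmogorov's maximal
inequality and \eqref{Eclock},
$\PP(\zeta<\infty\mid\F_a)\le\varepsilon/\delta^2$. Therefore
\begin{align*}
\Q(\Omega_a\cap\{\zeta<\infty\})
&=\sum_i\E[L_i\mathbf1_{\Omega_a}\mathbf1_{\zeta=i}]
\le\Lambda\,\E[L_a\mathbf1_{\Omega_a}\mathbf1_{\zeta<\infty}]
\le\frac{\Lambda\varepsilon}{\delta^2}\,\Q(\Omega_a).
\end{align*}
Sum over $a$ and $j$. The expected number of biased indices under
$\Q(\,\cdot\mid\Omega')$ is then at most
$1/\varepsilon+N\Lambda\varepsilon/\delta^2$. Take
$\varepsilon=\delta/\sqrt{\Lambda N}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Ttail}]
We may assume that $k>D$ and that
$E:=\{V>(1+40r^2\delta)\gamma_rk\}$ has positive probability. Use the
cuts \eqref{Ecuts} with
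\[
N:=\Bigl\lceil\frac k{1-\delta}\Bigr\rceil,\qquad
\Lambda:=\frac{\delta^{2r+2}N}{64r^2}.
\]
Then $1/\delta\le k\le N\le\min(2,1+3\delta)k$, and the bound in
Lemma~\ref{Lbias} equals $\delta^rN/(4r)$.

Suppose $\{j_1<\dots<j_r\}\subset\{1,\dots,N\}$ is bad. Starting from
$f_\emptyset\le\delta$, reveal the intervals $I_{j_1},\dots,I_{j_r}$ in
turn. For some $s$, revealing $I_{j_s}$ increases $f$ by more than
$\delta$. This interval is nonempty, and taking $i=\tau_{j_s}-1$ shows
that $j_s$ is $\{j_1,\dots,j_{s-1}\}$-biased. So the $\Q$-expected number
of bad sets is at most $rN^{r-1}\cdot\delta^rN/(4r)=(\delta N)^r/4$. The
$\Q$-expected number of $\emptyset$-biased indices is at most
$\delta N/4$. By Markov's inequality, there is an event $E'\subset E$
with $\PP(E')\ge\PP(E)/2$ on which there are at most $(\delta N)^r$ bad
sets and at most $\delta N$ indices that are $\emptyset$-biased.

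On $E'$ we have $\tau_N\le n$. Otherwise Lemma~\ref{Ldet} would give
\[
V\le(1+14r^2\delta)(1+3\delta)\gamma_rk\le(1+40r^2\delta)\gamma_rk,
\]
contrary to the definition of $E$. Suppose that $j\le N$ and that (a)
fails at $i=\tau_j$. Then (b) holds, so $f_{\bar I_j}=1$ by \eqref{Eosc},
and $j$ is $\emptyset$-biased. Consequently, on $E'$, at least
$(1-\delta)N\ge k$ of the events
\[
H_j:=\{\tau_j\le n,\ L_{\tau_j}>\Lambda L_{\tau_{j-1}}\},
\qquad1\le j\le N,
\]
occur. Since $L$ is a nonnegative $\PP$-martingale, the maximal
inequality gives $\PP(H_j\mid\F_{\tau_{j-1}})\le1/\Lambda$, where
$\F_{n+1}:=\F_n$. As $H_j\in\F_{\tau_j}$, any $k$ specified events $H_j$
occur together with probability at most $\Lambda^{-k}$. Hence
\[
\PP(E)\le2\cdot2^N\Lambda^{-k}\le(8/\Lambda)^k\le(D/k)^k.\qedhere
\]
\end{proof}

\section{Upper bounds for moments}\label{Smoments}

We now pass from confined walks to arbitrary ones. Maximizing
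$x^q\theta^{-x}$ over $x\ge0$ shows that for every random variable
$Z\ge0$,
\begin{equation}\label{Emom}
\|Z\|_q\le\frac q{e\log\theta}\,\E[\theta^Z]^{1/q}
\qquad(q>0,\ \theta>1).
\end{equation}
Given $m\ge0$, write $R:=\sum_{i=1}^n(Y_i-m)_+$.

\subsection{Confined stretches and large steps}

\begin{lemma}\label{Lwin}
Suppose $\PP(U_n\le t,\ M_n\le m)\ge e^{-\lambda}$ and $0<\delta<1/2$.
Then there are $J\le1+\lambda/\delta$ disjoint, possibly empty, intervals
$W_j$ such that each sequence $(X_i)_{i\in W_j}$ is
$(t,m,\delta)$-confined, and the reduced displacements $V_j$ of these
sequences satisfy
\[
U_n\le t+(J+1)m+V_1+\dots+V_J+R .
\]
\end{lemma}

\begin{proof}
Let $G_i:=\{U_i\le t,\ M_i\le m\}$ and $u_1:=1$. Let $u_{j+1}$ be the
least $i\in(u_j,n]$ with $\PP(G_i)<(1-\delta)\PP(G_{u_j})$. When there is
no such $i$, put $J:=j$ and $u_{J+1}:=n+1$. Then
$e^{-\lambda}\le(1-\delta)^{J-1}$, which gives the bound on $J$.

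Put $W_j:=(u_j,u_{j+1})$, and let $B$ be the closed ball of radius $t$
about $z_1$. We have $\PP(G_{u_{j+1}-1}\mid G_{u_j})\ge1-\delta$. Given
$G_{u_j}$, the point $z_0S_{u_j}$ lies in $B$ and is independent of the
later steps, whose law is unchanged. By Fubini's theorem, some value
$z\in B$ of this point witnesses that $(X_i)_{i\in W_j}$ is confined.

Since $G_1$ is nonempty, $d(z_1,z_0)\le t+m$. The triangle inequality now
gives
\[
U_n\le t+m+\sum_{j=1}^J\Bigl(Y_{u_j}
+\max_{u_j\le i<u_{j+1}}|X_{(u_j,i]}|\Bigr),
\]
and it remains to use $Y_{u_j}\le m+(Y_{u_j}-m)_+$.
\end{proof}

The next lemma is a scalar variant of the treatment of large summands in
\cite{HM}. As it involves only the sizes of the steps, no factors have to
be reordered.

\begin{lemma}\label{Lexcess}
If $q>0$, $0<\varepsilon\le1$ and
$\PP(M_n>m)\le\min(1/2,e^{-\varepsilon q})$, then
$\|R\|_q\le(2e^2)^{1/q}\varepsilon^{-1}\|M_n\|_q$.
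\end{lemma}

\begin{proof}
For $s\ge m$, the probability that $i$ is the first index with $Y_i>s$ is
at least $\PP(Y_i>s)/2$. Hence $\sum_i\PP(Y_i>s)\le2\PP(M_n>s)$.
Integrating gives $\sum_i\E(Y_i-m)_+^q\le2\E M_n^q$. Moreover, if
$Z:=\#\{i:Y_i>m\}$ and $\theta:=e^{\varepsilon q}$, then
$\E\theta^Z\le\exp(2\theta\,\PP(M_n>m))\le e^2$. By \eqref{Emom},
$\|1+Z\|_q\le e^{2/q}/\varepsilon$.

Let $Z_i\le Z$ be the same count with the index $i$ omitted. Then
$R^q\le\sum_i(1+Z_i)^q(Y_i-m)_+^q$, and $Z_i$ is independent of $Y_i$.
Thus $\E R^q\le2\,\E(1+Z)^q\,\E M_n^q$.
\end{proof}

\subsection{Comparison of $L^p$ norms}

\begin{prop}\label{Pupper}
Fix $p_0>0$ and $r\in\N$. If $r$ is admissible for $\G$, $p\ge p_0$, and
$q$ is sufficiently large, then
\[
\|U_n\|_q\le\Bigl(1+O\Bigl(\frac{\log\log q}{\log q}\Bigr)\Bigr)
\frac q{e\log q}
\Bigl(\frac2r\|U_n\|_p+\Bigl(2-\frac1r\Bigr)\|M_n\|_q\Bigr).
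\]
The threshold for $q$ and the implied constant depend only on $p_0$ and
$r$.
\end{prop}

\begin{proof}
We may assume $0<\|U_n\|_p<\infty$ and $\|M_n\|_q<\infty$. Put
\[
\delta:=1/\log q,\qquad t:=e^\delta\|U_n\|_p,\qquad m:=e^\delta\|M_n\|_q .
\]
By Markov's inequality, $\PP(U_n>t)\le e^{-\delta p_0}$ and
$\PP(M_n>m)\le e^{-\delta q}$. For large $q$ we have
$1-e^{-\delta p_0}-e^{-\delta q}\ge1/q$. So Lemma~\ref{Lwin} applies with
$\lambda=\log q$, and $J\le1+\log^2q$.

Let $\xi_j$ be the least positive integer with
$V_j\le(1+40r^2\delta)\gamma_r\xi_j$. The $\xi_j$ are independent, and
Theorem~\ref{Ttail} gives $\PP(\xi_j>k)\le D^k/k!$ for all $k\ge0$. Thus
$\E\theta^{\xi_j}\le\theta e^{D\theta}\le e^{2D\theta}$ for $\theta>1$.
Choose $\theta:=\delta q/(2DJ)$, so that
$\log\theta=\log q-O(\log\log q)$. By \eqref{Emom},
\[
\|\xi_1+\dots+\xi_J\|_q\le\frac{e^\delta q}{e\log\theta}.
\]
Lemma~\ref{Lexcess} with $\varepsilon=\delta$ gives $\|R\|_q=O(m\log q)$.
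Since $t+m=O(\gamma_r)$, we conclude that
\[
\|U_n\|_q\le\gamma_r(t,m)\Bigl((1+40r^2\delta)
\frac{e^\delta q}{e\log\theta}+O(\log^2q)\Bigr).
\]
As $\gamma_r(t,m)=e^\delta\gamma_r(\|U_n\|_p,\|M_n\|_q)$, the result
follows.
\end{proof}

For Theorem~\ref{Tall}, the classical stopping-time argument of
\cite{HJ} can take the place of Theorem~\ref{Ttail}.

\begin{proof}[Proof of Theorem~\ref{Tall}]
Implied constants depend only on $p_0$, and we may assume that
$\|U_n\|_p$ and $\|M_n\|_q$ are finite. Put $t:=8^{1/p}e\|U_n\|_p$ and
$m:=M_n^*(e^{-q}/8)$. Then $\PP(U_n\le t,\ M_n\le m)\ge1-e^{-p}/4$. Apply
Lemma~\ref{Lwin} with $\lambda:=e^{-p}/2$ and
$\delta:=\frac14e^{-p}\sqrt{p/q}$. Then
\[
1\le J\le3\sqrt{q/p}\le3\min\bigl(q/p,\sqrt{q/p_0}\bigr)=O(\Gamma),
\qquad J/q\le3/p_0 .
\]

Within $W_j$, make a cut whenever the product of the steps since the last
cut (or since the start) has size greater than $2t$. If $N_j$ cuts are
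made, then $V_j\le(2t+m)N_j+2t$. By \eqref{Eosc} and independence, each
further cut has conditional probability at most $\delta$. Hence
$\PP(N_j\ge k)\le\delta^k$, and $\E\theta^{N_j}\le2$ for
$\theta:=1/(2\delta)$. Now
$\theta^2=4e^{2p}q/p\ge4e^p(1+q)$, so $q/\log\theta\le2\Gamma$. By
\eqref{Emom}, $\|\sum_jN_j\|_q\le2^{J/q}\Gamma=O(\Gamma)$.

Lemma~\ref{Lexcess} with $\varepsilon=1$ gives $\|R\|_q=O(\|M_n\|_q)$.
The first inequality of the theorem now follows from Lemma~\ref{Lwin} and
the (quasi-)triangle inequality in $L^q$. The second holds because
$m\le8^{1/q}e\|M_n\|_q$ and $1=O(\Gamma)$.
\end{proof}

\section{Sharpness of the constants}\label{Slower}

Each term in the maximum in Theorem~\ref{Tsharp} comes from a walk with
$k$ independent chances to make a rare advance. The examples share the
following format.

\begin{definition}
A triple $(a,b,g)$ is \emph{realized} in the class $\mathsf C$ if the
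following holds for all $k\in\N$, $\rho\in(0,1/2)$ and $\eta\in(0,1)$.
There are a group in $\mathsf C$, independent steps in it, and a binomial
random variable $Z$ with parameters $k$ and $\rho'\le\rho$, such that for
$z_0=z_1=1_\G$,
\[
U_n\le a+4Z,\qquad M_n\le b+\eta,\qquad\PP(U_n\ge gk)\ge(\rho/2)^k .
\]
\end{definition}

\subsection{The line and its isometry group}

\begin{prop}\label{Pline}
The triples $(0,1,1)$ and $(1,2,4)$ are realized with $\G=\R$. The triple
$(1,0,2)$ is realized in $\mathsf{left}$.
\end{prop}

\begin{proof}
Let $\chi_1,\dots,\chi_k$ be independent Bernoulli variables of mean
$\rho$, and let $Z$ be their sum. For $(0,1,1)$, take $X_j=\chi_j$. For
$(1,2,4)$, take
\[
X_1=1,\qquad X_{2j}=4\chi_j-2,\qquad X_{2j+1}=2\qquad(1\le j\le k).
\]
Then $M_n=2$ and $U_n=1+4Z$.

For the last triple, let $\G=\R\times\{\pm1\}$ with product
$(x,s)(x',s')=(x+sx',ss')$ and the left-invariant metric
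$|x-x'|+\eta\mathbf1_{s\ne s'}$. Fix an integer $\ell\ge2/\eta$. A
\emph{move by $c$} is a string of $\ell$ deterministic steps
$(c/\ell,1)$. Begin with a move by $1$. Then, for $j=1,\dots,k$, take the
step $(0,(-1)^{\chi_j})$ followed by a move by $2(-1)^j$. All steps have
size at most $\eta$.

Until the first reflection, the first coordinate of the walk stays in
$[-1,1]$. After each reflection it stays within distance $2$ of its
current value until the next one. Thus $U_n\le1+3Z$. If $Z=k$, then each
of the last $k$ moves increases the first coordinate by $2$, so
$U_n\ge2k$.
\end{proof}

\subsection{A bi-invariant metric from non-crossing partitions}

The next example shows that the nested pairs in Lemma~\ref{Ldet} cannot
be improved upon. The metric is a variant of the cancellation norm on a
free group; see \cite{BGKM}, and \cite{Ni} for a weighted version. We
modify that construction by allowing large sets of positive letters to be
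deleted at a fixed price.

\begin{prop}\label{Pfree}
The triple $(1,0,1)$ is realized in $\mathsf{bi}$.
\end{prop}

\begin{proof}
Put $H':=\lceil(k+2)/\eta\rceil$. There are positive integers
$\ell\le2H$ such that a binomial variable $\xi$ with parameters $\ell$
and $1/2$ satisfies
\begin{equation}\label{Eclt}
\PP(\xi>H)\le\rho,\qquad\PP(\xi\ge H+H')\ge\rho/2 .
\end{equation}
Indeed, let $c>0$ be the point where the standard Gaussian tail equals
$3\rho/4$, and take $H=\lceil(\ell+c\sqrt\ell)/2\rceil$. Both
probabilities tend to $3\rho/4$ as $\ell\to\infty$.

\emph{Step 1: the metric.} Consider words in the letters
$s_1^{\pm1},\dots,s_k^{\pm1}$. A partition of the positions of a word is
\emph{non-crossing} if there are no $i_1<i_2<i_3<i_4$ with $i_1,i_3$ in
one class and $i_2,i_4$ in another. Let $\nu(w)$ be the least total cost
of a non-crossing partition of $w$ into classes of the following types:
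\begin{enumerate}
\item[(i)] two mutually inverse letters, at cost $0$;
\item[(ii)] one negative letter, at cost $0$;
\item[(iii)] one positive letter, at cost $\eta$;
\item[(iv)] a nonempty set of positive letters in which each $s_j$ occurs
at most $H$ times, at cost $2$.
\end{enumerate}

Inserting two adjacent inverse letters does not increase $\nu$, as they
can form a new class. We check that deleting two such letters does not
increase $\nu$ either. If they form a class, remove it. Otherwise merge
their classes and then remove the two letters. The partition remains
non-crossing because the letters were adjacent. If the negative letter
was in a class of type (i), its partner takes the place of the deleted
positive letter, whose class keeps its type. If the negative letter was a
singleton, the class of the positive letter just loses that letter; it
then disappears, stays of type (iv), or passes from (i) to (ii). In no
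case does the cost increase.

Thus $\nu$ is a function on the free group $F_k$. It is subadditive, by
concatenation. It is conjugation-invariant, since the outer letters of
$sws^{-1}$ can be paired for any letter $s$. If $\nu(g)=0$, then the
total exponent of $g$ is at most $0$. In case of equality all letters are
paired without crossings, which forces $g=1$. Hence
$\nu(g)=\nu(g^{-1})=0$ only for $g=1$. It follows that on
$\G:=F_k\times\R$ the function
\[
|(g,x)|:=\max\{\nu(g)+x,\ \nu(g^{-1})-x\}
\]
is symmetric, subadditive, conjugation-invariant, and positive off the
identity. So $d(u,v):=|u^{-1}v|$ is a separable bi-invariant metric. For
a positive word $w$ we have $\nu(w^{-1})=0$, and therefore
\begin{equation}\label{Epos}
|(w,-1)|=\max\{\nu(w)-1,\ 1\}.
\end{equation}

\emph{Step 2: the walk.} Go from $(1,0)$ to $(1,-1)$ in equal
deterministic steps of size at most $\eta$. Then, for $j=1,\dots,k$ in
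turn, take $\ell$ independent steps, each equal to $(s_j,0)$ or $(1,0)$
with probability $1/2$. Thus $M_n\le\eta$. The walk ends at $(w,-1)$,
where $w=s_1^{\xi_1}\cdots s_k^{\xi_k}$ and the $\xi_j$ are independent
copies of $\xi$. Let $Z:=\#\{j:\xi_j>H\}$.

Cut each power $s_j^{\xi_j}$ with $\xi_j>H$ after its $H$th letter. As
$\ell\le2H$, this divides any prefix of $w$ into at most $Z+1$ intervals
of type (iv). By \eqref{Epos}, $U_n\le1+2Z$.

\emph{Step 3: the rare event.} By \eqref{Eclt}, with probability at least
$(\rho/2)^k$ all $\xi_j$ are at least $H+H'$. We show that then
$\nu(w)\ge k+2$, so that $U_n\ge k+1$.

A partition of $w$ has only classes of types (iii) and (iv). If there are
at least $H'$ of type (iii), its cost is at least $k+2$. Otherwise erase
those classes. What remains is a non-crossing partition into, say, $F$
classes of type (iv). More than $H$ letters of each power $s_j^{\xi_j}$
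survive, so two consecutive surviving letters of that power lie in
different classes. Reading from left to right, we thus see at least $k$
changes of class.

On the other hand, a non-crossing partition with $F$ classes has at most
$2F-2$ changes. This follows by induction on $F$: some class is an
interval, and erasing it removes at most two changes. Hence the cost is
at least $2F\ge k+2$.
\end{proof}

\subsection{Matching the bounds}

\begin{proof}[Proof of Theorem~\ref{Tsharp}]
We may assume $\omega\le1/e$. Since $1/\log q\le\omega$, we have
$\log\log q/\log q\le\omega\log(1/\omega)$.

For the upper bound, apply Proposition~\ref{Pupper} both with $1$ and
with an admissible $r$. Up to the stated error, $\|U_n\|_q$ is at most
$\frac q{e\log q}\phi(\|U_n\|_p,\|M_n\|_q)$, where
$\phi(a,b):=\min\{\gamma_1(a,b),\gamma_r(a,b)\}$. The function $\phi$ is
linear on each of the cones $0\le b\le2a$ and $0\le2a\le b$. Evaluating
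it at $(1,0)$, $(0,1)$ and $(1,2)$ gives
\[
\phi(a,b)\le\max\Bigl\{\frac2{r\alpha},\ \frac1\beta,\
\frac4{\alpha+2\beta}\Bigr\}(\alpha a+\beta b).
\]
Take $r=1$ for $\mathsf{left}$, $r=2$ for $\mathsf{bi}$, and
$r=\lceil2\beta/\alpha\rceil$ for $\mathsf{ab}$.

For the lower bound, let $(a,b,g)$ be one of the triples realized in
$\mathsf C$ by Propositions~\ref{Pline} and~\ref{Pfree}. Put
\[
s:=\max(1,p),\qquad k:=\lceil q/\log q\rceil,\qquad
\rho:=\omega^s/k,\qquad\eta:=\omega .
\]
Since $\PP(Z=j)\le\omega^{sj}/j!$ and $j\le e^{j-1}$,
\[
\E Z^s\le\omega^s\sum_{j\ge1}\frac{(e\omega)^{s(j-1)}}{j!}\le e\,\omega^s .
\]
Thus $\|U_n\|_p\le\|U_n\|_s\le a+4e\omega$, while
$\|M_n\|_q\le b+\omega$. For small $\omega$ we have $2k\le q$, and so
\begin{align*}
\|U_n\|_q\ge gk\Bigl(\frac{\omega^s}{2k}\Bigr)^{k/q}
&\ge gk\exp\Bigl(-\frac{k\log q}q\bigl(1+\omega\log\tfrac1\omega\bigr)\Bigr)\\
&=\frac{gq}{e\log q}\Bigl(1+O\bigl(\omega\log\tfrac1\omega\bigr)\Bigr).
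\end{align*}
Up to the stated error, $C_{\mathsf C}(p,q;\alpha,\beta)$ is therefore at
least $\frac g{\alpha a+\beta b}\cdot\frac q{e\log q}$. The two triples
realized in $\R$ give the factors $1/\beta$ and $4/(\alpha+2\beta)$ in
every class. The triples $(1,0,1)$ and $(1,0,2)$ give $1/\alpha$ in
$\mathsf{bi}$ and $2/\alpha$ in $\mathsf{left}$.
\end{proof}

\end{document}
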